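# A Short Proof of a Corrected Convergence Theorem for Democratic Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Democratic federated learning (FL), introduced by Su, Li and Li, aggregates stale updates from clients that run different numbers of local steps. Its main theorem states a four-term convergence rate for smooth non-convex objectives. As printed, the theorem is false, because it bounds the learning rate from below and not from above.**

**In this paper, we correct the hypotheses and prove the same rate for the update rule analyzed by those authors, for every number of rounds. We take a sufficiently small learning rate, let $K$ bound the number of clients training at once, and require the average local work to be at least a $1/K$ fraction of the maximum. The bound is on the stepsize-weighted average of the expected squared gradient norms. Examples show that none of the three conditions can simply be dropped. The proof consists of a second-moment inequality, a count of the row and column sums of one matrix, and a telescoping sum. It assumes a schedule independent of the gradient noise, and a short addendum admits schedules that depend on previously aggregated updates.**

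## I. Introduction

Federated learning [2] trains a shared model by combining updates that clients compute on their own data. In democratic FL [1], clients may join or decline a session, the server aggregates without waiting for everyone, and slow clients may be asked to stop early. Theorem 1 of [1] states that, if the initial local learning rate satisfies $\eta_0\ge 1/Q_r^k$, the ergodic convergence rate is

$$
\mathcal O\!\left(\frac{K^{1/2}}{Q^{1/2}R^{1/2}}\right)+\mathcal O\!\left(\frac{\Gamma^2}{RQ}\right)+\mathcal O\!\left(\frac{K^2Q^{1/2}}{R}\right)+\mathcal O(\sigma_G^2). \tag{1}
$$

Here $Q_r^k\le Q$ is the number of local steps of client $k$ in round $r$, $\Gamma$ is the maximum staleness, $K$ is the largest number of selected clients, $R$ is the number of rounds, and $\sigma_G$ measures data heterogeneity.

This statement needs repair before it can be proved. *First*, under $\eta_0\ge1/Q_r^k$ it fails for a one-dimensional quadratic. *Second*, no rate can improve with $Q$ if almost every client stops after one step. *Third*, $K$ must count the clients that are training, which can be far more than those aggregated in one round. Section V gives an example for each point.

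In this paper, we show that with these repairs all of (1) follows from a short argument. Local drift and staleness both make a client evaluate its gradient away from the current global model. The displacement is a linear combination of earlier stochastic gradients, so it is enough to count the coefficients.

Our contributions are as follows.

- We bound drift and staleness together by one row sum and one column sum. There is no recursion over local steps, no virtual sequence, and no bounded-gradient assumption.
- We derive (1), with explicit constants, for the stepsize-weighted average of the expected squared gradient norms, under the three conditions above. Local step counts and aggregation weights may be unequal.
- We extend the result to servers that select clients using updates they have already aggregated.

## II. Preliminaries and Related Work

The closest analysis is that of Anarchic FL by Yang *et al.* [4], from which [1] imports its drift estimate. It allows stale updates and unequal step counts, using normalized updates and a separate server learning rate. It also shows that an error of order $\sigma_G^2$ is unavoidable under arbitrary participation. A similar error appears in Mishchenko *et al.* [10]. FedBuff [3] was analyzed under bounded gradients, an assumption that Toghani and Uribe [5] removed for uniformly arriving clients.

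The tools we use are known. Keeping the negative squared-gradient term of the descent inequality, so that it absorbs the error, appears in Lian *et al.* [6] for staleness and in Zhou and Cong [7] for local steps. Separating the mean of a delayed sum from its noise is used by Stich and Karimireddy [8]. Bounding a matrix through its row and column sums is the Schur test.

Two further ideas shape our argument. Koloskova *et al.* [9] obtained a dependence on the geometric mean of concurrency and maximum delay when each update is a single gradient. Tyurin and Sivtsov [11] treated local and asynchronous steps together for a common objective, by listing the individual gradients along a tree. Our contribution is the count in Lemma 2, which combines these two ideas for weighted updates of unequal lengths. A recent preprint [12] reports delay-independent stepsizes for pure asynchronous SGD. We do not use it, and we do not claim that our dependence on $\Gamma$ is optimal.

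## III. Democratic Federated Learning: The Training Model

Client $k$ has an objective $f_k:\mathbb R^d\to\mathbb R$, and the global objective $f$ is a convex combination of the $f_k$. The initial model $w_0$ is fixed, and $\Delta=f(w_0)-\inf f$ is finite.

**Jobs.** A *job* is one participation of one client. In job $j$, client $k_j$ receives $w_{s_j}$ and performs at most $Q$ stochastic gradient steps. As in the analysis of [1], a local epoch is one step. The change in the client's model is aggregated in round $r_j$ with weight $p_j\ge0$, where $0\le r_j-s_j\le\Gamma$. The weights aggregated in any one round sum to at most $1$.

Job $j$ is *active* in round $t$ if $s_j\le t\le r_j$. At most $K$ jobs are active in any round. This matches the protocol of [1], which refills its set of selected clients to a fixed size after each aggregation.

**Local Steps.** Number all steps aggregated in rounds $0,\dots,R-1$ by round, then by job, then in order of execution. Write $l\prec i$ if $l$ is an earlier step of the same job as $i$. For a step $i$ of job $j$, we use the following notation:

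- $s(i)=s_j$ and $r(i)=r_j$;
- $\eta_i\in[0,\eta]$ is its learning rate, and $\gamma_i=p_j\eta_i$ is its *mass*;
- $g_i$ is its stochastic gradient, evaluated at the point $z_i$;
- $h_i=\nabla f_{k_j}(z_i)$ and $\xi_i=g_i-h_i$.

With $B_r=\{i:r(i)=r\}$, the iterates are

$$
z_i=w_{s(i)}-\sum_{l\prec i}\eta_l g_l,\qquad w_{r+1}=w_r-\sum_{i\in B_r}\gamma_i g_i. \tag{2}
$$

This is the recursion analyzed in [1] (see the proof of Lemma 2 there). The pseudocode of [1] instead averages the local models. The two rules agree when there is no staleness and the weights sum to one. We study only (2).

**The Schedule.** The schedule consists of the clients, rounds, step counts, learning rates and weights. Until Proposition 1, it is arbitrary but fixed. A schedule drawn independently of the samples is covered by conditioning on it.

**The Ergodic Average.** Put

$$
M_r=\sum_{i\in B_r}\gamma_i,\qquad W=\sum_{r<R}M_r,\qquad \lambda=\eta Q,\qquad \kappa=\min\{K,\Gamma+1\},
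$$

and assume $W>0$. The learning rates of a job sum to at most $\lambda$, so *every job and every round has total mass at most $\lambda$*.

The statement in [1] does not specify the average that it bounds. We use the customary one for unequal stepsizes [9], [13]:

$$
\mathcal E=\frac1W\sum_{r<R}M_r\,\mathbb E\|\nabla f(w_r)\|^2 .
$$

It bounds $\min_{r<R}\mathbb E\|\nabla f(w_r)\|^2$, and it equals the plain average when the $M_r$ are equal.

## IV. Democratic FL: A Short Convergence Analysis

We use the three assumptions of [1] in their standard form. Let $\mathcal F_i$ be generated by the samples of the steps numbered before $i$. By (2), both $z_i$ and $w_{r(i)}$ are $\mathcal F_i$-measurable.

**Assumption 1** (Smoothness)**.** *Every $\nabla f_k$, and hence $\nabla f$, is $L$-Lipschitz, where $L>0$.*

**Assumption 2** (Unbiased Gradients)**.** *$\mathbb E[\xi_i\mid\mathcal F_i]=0$ for all $i$.*

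**Assumption 3** (Bounded Variances)**.** *$\mathbb E[\|\xi_i\|^2\mid\mathcal F_i]\le\sigma_L^2$ for all $i$, and $\|\nabla f_k(w)-\nabla f(w)\|\le\sigma_G$ for all $k$ and $w$.*

Gradients grow at most linearly, so all second moments below are finite. We write $H=\sum_i\gamma_i\mathbb E\|h_i\|^2$. This quantity will cancel, so we never need to estimate it.

**Lemma 1.** *If constants $c_l$ satisfy $|c_l|\le\eta$ and $\sum_l|c_l|\le\rho$, then*

$$
\mathbb E\Big\|\sum_l c_lg_l\Big\|^2\le2\sum_l|c_l|\big(\rho\,\mathbb E\|h_l\|^2+\eta\sigma_L^2\big).
$$

*Proof.* Write $g_l=h_l+\xi_l$ and use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. By Cauchy–Schwarz, $\|\sum_l c_lh_l\|^2\le\rho\sum_l|c_l|\|h_l\|^2$. The $\xi_l$ are martingale differences, so $\mathbb E\|\sum_l c_l\xi_l\|^2\le\sigma_L^2\sum_l c_l^2\le\eta\sigma_L^2\sum_l|c_l|$. □

**Lemma 2.** *The iterates (2) satisfy*

$$
\sum_{r<R}\mathbb E\|w_{r+1}-w_r\|^2\le2\big(\lambda H+\eta\sigma_L^2W\big), \tag{3}
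$$

$$
\sum_i\gamma_i\,\mathbb E\|w_{r(i)}-z_i\|^2\le2\kappa\lambda\big((\Gamma+1)\lambda H+\eta\sigma_L^2W\big). \tag{4}
$$

*Proof.* For (3), apply Lemma 1 to each round with $\rho=\lambda$, and add.

For (4), the recursion (2) gives $w_{r(i)}-z_i=\sum_lc_{il}g_l$, where

$$
c_{il}=\begin{cases}\eta_l,& l\prec i,\\ -\gamma_l,& s(i)\le r(l)<r(i),\\ 0,&\text{otherwise.}\end{cases}
$$

The first two cases are disjoint, and $|c_{il}|\le\eta$.

*Rows.* Row $i$ involves one job and at most $\Gamma$ rounds, so $\sum_l|c_{il}|\le(\Gamma+1)\lambda$.

*Columns.* Fix a step $l$ of job $j$, and let $t=r(l)$. Consider $\sum_i\gamma_i|c_{il}|$. The steps with $l\prec i$ contribute at most $\eta_lp_j\lambda=\gamma_l\lambda$.

The steps with $s(i)\le t<r(i)$ contribute $\gamma_l$ times their total mass. They lie in at most $K-1$ jobs, because these jobs and $j$ are all active in round $t$. They also lie in the $\Gamma$ rounds $t+1,\dots,t+\Gamma$. Their mass is therefore at most $(\kappa-1)\lambda$, and

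$$
\sum_i\gamma_i|c_{il}|\le\kappa\lambda\gamma_l .
$$

Now apply Lemma 1 to row $i$ with $\rho=(\Gamma+1)\lambda$, multiply by $\gamma_i$, and sum over $i$ using the column bound. □

We can now prove the convergence theorem.

**Theorem 1.** *Let Assumptions 1–3 hold in the model of Section III, and let $R\ge1$.*

*(a) If $4L\lambda\sqrt{\kappa(\Gamma+1)}\le1$, then*

$$
\mathcal E\le\frac{2\Delta}{W}+3L\eta\sigma_L^2+2\sigma_G^2. \tag{5}
$$

*(b) Suppose that*

$$
\eta=\min\left\{\sqrt{\frac K{QR}},\ \frac1{4LQ\sqrt{K(K+\Gamma)}}\right\}\qquad\text{and}\qquad W\ge\frac{\eta QR}{K}. \tag{6}
$$

*Then the rate (1) holds in the form*

$$
\mathcal E\le(2\Delta+3L\sigma_L^2)\frac{K^{1/2}}{Q^{1/2}R^{1/2}}+2L\Delta\frac{\Gamma^2}{RQ}+14L\Delta\frac{K^2Q^{1/2}}{R}+2\sigma_G^2. \tag{7}
$$

*Proof.* (a) Smoothness and Assumption 2 give

$$
2\,\mathbb E[f(w_{r+1})-f(w_r)]\le-2\sum_{i\in B_r}\gamma_i\,\mathbb E\langle\nabla f(w_r),h_i\rangle+L\,\mathbb E\|w_{r+1}-w_r\|^2 .
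$$

Since $\|\nabla f(w_r)-h_i\|\le L\|w_r-z_i\|+\sigma_G$, the identity $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$ yields

$$
-2\langle\nabla f(w_r),h_i\rangle\le2L^2\|w_r-z_i\|^2+2\sigma_G^2-\|\nabla f(w_r)\|^2-\|h_i\|^2 .
$$

Sum over $r<R$, use $f(w_R)\ge\inf f$, and insert (3) and (4):

$$
\begin{aligned}
W\mathcal E\le{}&2\Delta+2\sigma_G^2W+(2+4L\kappa\lambda)\,L\eta\sigma_L^2W\\
&-\big(1-2L\lambda-4L^2\lambda^2\kappa(\Gamma+1)\big)H .
\end{aligned} \tag{8}
$$

As $1\le\kappa\le\Gamma+1$, the hypothesis gives $4L\lambda\le4L\kappa\lambda\le1$ and $4L^2\lambda^2\kappa(\Gamma+1)\le1/4$. The last term of (8) can thus be dropped, and (5) follows.

(b) We have $\kappa(\Gamma+1)\le K(K+\Gamma)$, so part (a) applies. By (6), $\eta\le\sqrt{K/(QR)}$ and

$$
\frac{2\Delta}W\le\frac{2\Delta K}{\eta QR}\le2\Delta\sqrt{\frac K{QR}}+\frac{8L\Delta}{R}\big(K^2+K^{3/2}\Gamma^{1/2}\big).
$$

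The weighted AM–GM inequality gives

$$
K^{3/2}\Gamma^{1/2}=\Big(\frac{\Gamma^2}Q\Big)^{1/4}\big(K^2Q^{1/3}\big)^{3/4}\le\frac{\Gamma^2}{4Q}+\frac34K^2Q^{1/3}.
$$

Substituting into (5) and using $Q\ge1$ proves (7). □

Theorem 1 calls for three comments. Firstly, the work condition in (6) is mild. With $\eta_i=\eta$ and weights summing to one in each round, it holds if every job runs at least $Q/K$ steps. It also holds if the weights within each round are equal and, on average, one job per round runs all $Q$ steps.

Secondly, the plain average $R^{-1}\sum_{r<R}\mathbb E\|\nabla f(w_r)\|^2$ is at most $\mathcal E\cdot W/(R\min_rM_r)$. Suppose that $\eta_i=\eta$ and that uninterrupted jobs carry weight at least $\beta>0$ in every round. Then $\beta\lambda\le M_r\le\lambda$, so the plain average is at most $\mathcal E/\beta$.

Finally, under that same condition, (5) is stronger than (1). Taking $\eta$ to be the smaller of $(QR)^{-1/2}$ and the largest value allowed in (a) gives, for fixed $\beta$,

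$$
\mathcal E=\mathcal O\!\left(\frac1{\sqrt{QR}}+\frac{\sqrt{\kappa(\Gamma+1)}}{R}+\sigma_G^2\right).
$$

Since $\kappa\le\Gamma+1$, this bound needs no limit on concurrency.

**Adaptive Schedules.** The server of [1] ranks clients by their reported losses, so its schedule can depend on earlier samples. The proof of Theorem 1 needs only one change to cover this.

Let $\mathcal G_r$ contain the samples of the jobs aggregated before round $r$ and all scheduling decisions through round $r$. These decisions include which jobs have started, and the clients, lengths, rates and weights of the jobs aggregated in round $r$. Call the schedule *predictable* if Assumptions 2 and 3 hold in every round $r$ conditionally on $\mathcal G_r$ and the earlier samples of that round. The server may thus use anything it has already aggregated, but may not screen an update by its noise. The limits $K,Q,\Gamma,\eta$ are deterministic, and a job that is never aggregated has $r_j=\infty$ and remains active.

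**Proposition 1.** *For a predictable schedule, (5) holds whenever $4L\lambda\sqrt{K(K+\Gamma)}\le1$, and (7) holds under (6). Here $W$ is replaced by $\mathbb EW$, and $\mathcal E$ by $\mathbb E[\sum_{r<R}M_r\|\nabla f(w_r)\|^2]/\mathbb EW$.*

*Proof.* Put $H=\mathbb E\sum_i\gamma_i\|h_i\|^2$. The descent inequality and the one-round estimate behind (3) hold conditionally on $\mathcal G_r$. The row bound, the column bound and Cauchy–Schwarz hold for every outcome. To obtain (4) with $K$ in place of $\kappa$, it remains to show that

$$
\mathbb E\sum_i\gamma_i\Big\|\sum_lc_{il}\xi_l\Big\|^2\le K\lambda\eta\sigma_L^2\,\mathbb EW. \tag{9}
$$

Number the jobs in their order of starting, and set

$$
N_t=\sum_{l\in B_t}\gamma_l\xi_l,\qquad X_j=\sum_{t<R}\mathbf 1\{s_j\le t<r_j\}\,N_t .
$$

For a step $i$ of job $j$, we have $\sum_lc_{il}\xi_l=-X_j+\sum_{l\prec i}\eta_l\xi_l$. Given $\mathcal G_{r(i)}$, the first term is known, while the second has mean zero and second moment at most $\lambda\eta\sigma_L^2$. Each job has mass at most $\lambda$, so the left side of (9) is at most

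$$
\lambda\sum_j\mathbb E\|X_j\|^2+\lambda\eta\sigma_L^2\,\mathbb EW.
$$

The indicators in $X_j$ are $\mathcal G_t$-measurable, and the $N_t$ are martingale differences with $\mathbb E[\|N_t\|^2\mid\mathcal G_t]\le\eta\sigma_L^2M_t$. When $B_t$ is nonempty, at most $K-1$ jobs have $s_j\le t<r_j$. Hence $\sum_j\mathbb E\|X_j\|^2\le(K-1)\eta\sigma_L^2\,\mathbb EW$, which proves (9).

Thus (8) holds with $K$ in place of $\kappa$. The hypothesis gives $4LK\lambda\le1$ and $4L^2\lambda^2K(\Gamma+1)\le1/4$, and the rest of the proof is unchanged. □

## V. Counterexamples and Comparisons

We now justify the three repairs. Every example has $\sigma_G=0$ and aggregates one job per round with weight $1$.

**The Printed Learning Rate.** Let $K=Q=1$, $\Gamma=0$, $f(w)=Lw^2/2$ and $w_0=\sigma_L>0$. Let the noise be $\pm\sigma_L$ with equal probability, independently at each step. The hypothesis of [1] reads $\eta_0\ge1$. Since $w_{r+1}=(1-L\eta_0)w_r-\eta_0\xi_r$, we get

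$$
\mathbb E|f'(w_r)|^2\ge L^2\sigma_L^2\qquad\text{for every }r\ge0 .
$$

Yet (1) tends to zero as $R\to\infty$. The printed theorem therefore fails for every admissible $\eta_0$ and every way of averaging over rounds.

**Too Little Local Work.** We use the lower bound of Arjevani *et al.* [14, Theorem 3]. It gives a constant $c>0$ with the following property for all sufficiently small $\epsilon$. Any randomized algorithm needs at least $c\,\epsilon^{-4}$ unbiased stochastic gradients to find a point with $\mathbb E\|\nabla f\|\le\epsilon$, on some instance with $L,\Delta,\sigma_L\le1$.

Let $K=1$ and $\Gamma=0$. Let one job run $Q=\lceil\sqrt R\rceil$ steps and every other job run one step. At most $2R$ gradients are used. Returning $w_r$ with probability $M_r/W$ is a randomized algorithm, so for any choice of learning rates some instance has $\mathcal E=\Omega(R^{-1/2})$. But (1) would give $\mathcal O(R^{-3/4})$. Some lower bound on the local work is therefore necessary.

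**Counting Only the Aggregated Clients.** Let $f(w)=w^2/2$ and $w_0=1$, with no noise. For $n\ge2$, start $R=n^3$ identical jobs from $w_0$, each with $Q=n^4$ steps, so that $\Gamma=R-1$. If $K$ meant the number of jobs aggregated per round, then $K=1$ and (1) would be $\mathcal O(1/n)$.

Whatever their common learning rates, all jobs return the same displacement $-d$, so $w_r=1-rd$. Minimizing over $d$ gives

$$
\mathcal E=\frac1R\sum_{r<R}(1-rd)^2\ge\frac{R+1}{2(2R-1)}>\frac14 .
$$

Thus (1) cannot follow from bounds on the staleness and the buffer size alone.

**Comparison with Earlier Proofs.** The argument in [1] uses four lemmas and a drift estimate imported from [4], and does not carry out its final summation. The proofs in [4] and [5] bound local drift in terms of the global gradient, and then combine this with a separate staleness estimate. In [5], the drift bound comes from unrolling a recursion over local steps. Lemma 2 replaces these stages by one count, because it leaves the error in terms of $H$, which the descent inequality already subtracts.

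The results of [9] and [11] do not cover the present setting. The former has one gradient per update. The latter has a common objective and a common stepsize, and its bound depends on the maximum tree distance, with no gain from limited concurrency. Some of these works also prove things that (1) does not assert, such as linear speedup in the buffer size [4] and convergence without an error floor under uniform participation [4], [5]. We make no claim about those results.

## VI. Concluding Remarks

In this paper, we showed that the convergence theorem for democratic FL is false as printed, and we recovered its full rate under corrected hypotheses. The corrected theorem bounds the stepsize-weighted average for the recursion (2). It needs a small learning rate, at most $K$ active clients, and average local work of at least a $1/K$ fraction of the maximum. The proof rests on two counts: a gradient evaluation is displaced by at most $\Gamma$ rounds and its own job, and a gradient displaces the evaluations of at most $K$ jobs.
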